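# FREEZE BEFORE YOU BOUND: A SHORT CONVERGENCE PROOF FOR SHARED SPARSE RELEASE IN PRIVATE FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedEASE combines local training, client sampling, shared sparsification, clipping, and Gaussian noise. Its convergence theorem assigns an explicit cost to each operation. However, the existing proof carries the errors through two layers of inner product and second moment estimates. We give a one-page proof that removes both layers. We freeze the exact client gradients at the server model and keep every zero-mean error as it actually occurs. The resulting direction is unbiased, and its second moment follows from the Pythagorean identity. Drift and clipping form one remainder, which is bounded once. A single descent inequality then proves the theorem under its original assumptions. The same argument allows a server learning rate eight times larger, reduces the error constants, and divides the stochastic gradient variance by the number of local steps.

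## 1 INTRODUCTION

In federated learning (FL), a server combines the results of local stochastic gradient descent (SGD) on sampled clients (McMahan et al., 2017). Client-level differential privacy (DP) adds clipping and noise to this procedure (McMahan et al., 2018). FedEASE further restricts each release to a random set of coordinate blocks that all clients share (Anonymous, 2027). We take its nonconvex convergence bound, Theorem 5.3 of that paper, as its main theorem. The paper's separate privacy and coverage theorems are neither used nor reproved here.

The original proof has three stages. **Local update estimates** bound the alignment and the second moment of the mean client displacement. **Mechanism estimates** repeat both bounds after sparsification, clipping, and noise. **Descent estimates** combine these four bounds and absorb the higher order terms.

This route is long for three reasons. First, the displacement is biased, so its alignment with the gradient needs its own estimate. Second, it mixes drift with gradient noise. The two are correlated, which hides the orthogonality of the zero-mean errors. Third, drift and clipping each enter both the linear and the quadratic term of the descent inequality and must later be recombined.

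We avoid these costs by choosing a different object to estimate. The rule is to *freeze before you bound*. We replace each exact local gradient by its value at the server model, but leave the noise on the actual trajectory. No estimate of the mean displacement is then needed.

This paper makes two contributions:

- We prove the FedEASE convergence theorem at full strength from one decomposition, two second moment bounds, and one descent inequality. The proof invokes no lemma of the original paper and no other convergence result.
- We obtain a stronger bound from the same calculation. The step size constant improves from 48 to 6, and the error constants $(12,6,3)$ improve to $(2,4,2)$.

## 2 Related Work

### 2.1 Gradient Methods with Errors

Bertsekas & Tsitsiklis (2000) study gradient methods with deterministic or stochastic errors. Ghadimi & Lan (2013) obtain nonconvex rates by telescoping a descent inequality. Ajalloeian & Stich (2020) give a short general analysis for updates of the form gradient plus bias plus noise. Our descent step is a variant of these standard arguments. In the last framework, however, the bias is a function of the current iterate, and bounds on bias and noise are hypotheses. Establishing such bounds is most of the work for FedEASE.

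### 2.2 Local SGD and Partial Participation

Bounding drift through gradient second moments is standard (Stich, 2019; Yu et al., 2019). Karimireddy et al. (2020) and Yang et al. (2021) use the martingale structure of local gradient noise to gain a factor equal to the number of local steps. Jhunjhunwala et al. (2022) separate noise, participation, and drift errors under sampling without replacement. Wang et al. (2026) allow weaker assumptions, using virtual trajectories and revealing the client sample after local training. We borrow the drift estimate and the martingale idea, and we rederive the classical finite population formula (Cochran, 1977). These analyses do not include clipping or sparse release.

### 2.3 Clipped and Sparse Private Release

Zhang et al. (2022) analyze private FedAvg through the dispersion of clipping factors. Hu et al. (2024) treat shared random and top-$k$ masks. Their bounds use different error measures from those of FedEASE.

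The closest work is Appendix C.6 of Anonymous (2027), the only earlier proof of this theorem that we know. The individual errors used below all appear there. So do the clipping estimate and the unbiasedness of inverse probability weighting, which goes back to Horvitz & Thompson (1952). Our contribution is a grouping of these errors that makes the intermediate estimates unnecessary.

## 3 Preliminaries

### 3.1 Federated Learning

Let $F=N^{-1}\sum_{i=1}^N F_i$ on $\mathbb R^d$, with $N\ge2$. All norms are Euclidean, and $w^0$ is fixed. For $t=0,\dots,T-1$, the history $\mathcal H_t$ before round $t$ determines the server model $w^t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$.

Given $\mathcal H_t$, the client set $\mathcal S_t$ is uniform among subsets of size $K$, where $1\le K\le N$. From $w_i^{t,0}=w^t$, each sampled client takes $Q\ge1$ steps with stochastic gradients $g_i^{t,q}$:

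$$
w_i^{t,q+1}=w_i^{t,q}-\eta_l g_i^{t,q},\qquad
c_i^t=\eta_l\sum_{q=0}^{Q-1}g_i^{t,q},\qquad
c^t=\frac1K\sum_{i\in\mathcal S_t}c_i^t. \tag{1}
$$

### 3.2 Shared Sparse Release

The coordinates are partitioned into fixed blocks. Given $\mathcal H_t$, the server draws a set $\mathcal B_t$ of blocks, independently of the client sample and all local training. Block $b$ has inclusion probability $\pi_b^t=\Pr(b\in\mathcal B_t\mid\mathcal H_t)>0$. FedEASE's entropy rule supplies such probabilities, and we need no other property of that rule.

Let $\mathcal Q_t$ be the linear map that multiplies block $b$ by $\mathbf 1\{b\in\mathcal B_t\}/\pi_b^t$. The round ends with

$$
u_i^t=\mathcal Q_t(c_i^t),\qquad
x_i^t=\frac{u_i^t}{\max\{1,\|u_i^t\|/C_t\}},\qquad
w^{t+1}=w^t-\eta_g\Big(\frac1K\sum_{i\in\mathcal S_t}x_i^t+z^t\Big). \tag{2}
$$

Given the history, support, clients, and local training, $z^t$ is a centered Gaussian vector. It has variance $\nu_t^2$ on each of the $k_t$ selected coordinates and vanishes elsewhere. The schedules $C_t>0$ and $\nu_t$ are fixed in advance. The original paper stores $u_i^t$, $x_i^t$, and the noise in $\mathbb R^{k_t}$. Padding them with zeros preserves norms and gives Eq. (2).

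### 3.3 Release Errors

We retain the original measures of clipping and support error:

$$
\Gamma_t=\frac1K\sum_{i\in\mathcal S_t}\big(\|u_i^t\|-C_t\big)_+,\qquad
\Phi_t^2=\mathbb E_t\|\mathcal Q_t(c^t)-c^t\|^2. \tag{3}
$$

The symbols $\bar\Gamma^2$, $\bar\Phi^2$, and $\overline{k\nu^2}$ denote the averages of $\mathbb E[\Gamma_t^2]$, $\mathbb E[\Phi_t^2]$, and $\mathbb E[k_t\nu_t^2]$ over the $T$ rounds.

## 4 Method

Fix a round and omit the superscript $t$. Put $g=\nabla F(w)$, $\tau=\eta_lQ$, and $\gamma=\eta_g\tau$. Unless stated otherwise, sums run over $i\in\mathcal S_t$ and $0\le q<Q$.

### 4.1 Frozen Reference Direction

Define the sampled gradient at the server model, the gradient noise, and the support error by

$$
a=\frac1K\sum_i\nabla F_i(w),\qquad
e_i^q=g_i^q-\nabla F_i(w_i^q),\qquad
s=\mathcal Q_t(c)-c.
$$

The reference direction is

$$
m=a+\frac1{KQ}\sum_{i,q}e_i^q+\frac s\tau+\frac z\tau. \tag{4}
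$$

Only the exact gradients are frozen. The errors $e_i^q$ and $s$ come from the actual run, so the variance assumption and Eq. (3) apply to them directly. Since $a$ is determined before local training starts, all summands in Eq. (4) turn out to be orthogonal in expectation.

### 4.2 Single Remainder

What remains is drift and clipping:

$$
r=\frac1{KQ}\sum_{i,q}\big(\nabla F_i(w_i^q)-\nabla F_i(w)\big)+\frac1{\tau K}\sum_i(x_i-u_i). \tag{5}
$$

The first two terms of Eq. (4) and the first term of Eq. (5) add up to $c/\tau$. Linearity of $\mathcal Q_t$ gives $c+s=K^{-1}\sum_i u_i$. Hence $\tau(m+r)=K^{-1}\sum_i x_i+z$, and Eq. (2) is exactly

$$
w^{t+1}=w-\gamma(m+r). \tag{6}
$$

The remainder may be biased and correlated with $m$. The proof uses only its size.

## 5 Theoretical Analysis

### 5.1 Convergence Guarantee

Equation (6) expresses a round as an unbiased SGD step with one perturbation. Bounding the second moments of $m$ and $r$ gives the following result.

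**Theorem 5.1 (Convergence of Shared Sparse Release).** *Let Assumptions A.1–A.4 hold. For every $\eta_l>0$ and $0<\eta_g\le1/(6L_F\eta_lQH_K)$,*

$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2\le{}&
\frac{2(F(w^0)-F_*)}{T\eta_g\eta_lQ}
+\underbrace{\eta_l^2(Q-1)^2L_F^2G^2+\frac{4\bar\Gamma^2}{(\eta_lQ)^2}}_{\text{remainder}}\\
&+\underbrace{2L_F\eta_g\eta_lQ\Big(\frac{V_g}{KQ}+\chi_K\kappa_h^2\Big)
+\frac{2L_F\eta_g}{\eta_lQ}\Big(\bar\Phi^2+\overline{k\nu^2}\Big)}_{\text{reference direction}}.
\end{aligned}\tag{7}
$$

The assumptions, listed in Appendix A.1, are those of the original theorem. They supply the smoothness constant $L_F$, the infimum $F_*$, the gradient variance and second moment bounds $V_g$ and $G^2$, and the heterogeneity constants $\beta_h^2$ and $\kappa_h^2$. The sampling factors are

$$
\chi_K=\frac{N-K}{K(N-1)},\qquad H_K=1+\chi_K(\beta_h^2-1)\ge1. \tag{8}
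$$

Appendix A.2 contains the whole proof.

**Corollary 5.2 (Theorem 5.3 of Anonymous, 2027).** *Let Assumptions A.1–A.4 hold, and put $\mathcal V_K=V_g/K+\chi_K\kappa_h^2$. If $0<\eta_l\le1/(QL_F)$ and $0<\eta_g\le1/(48L_F\eta_lQH_K)$, then*

$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2\le{}&
\frac{2(F(w^0)-F_*)}{T\eta_g\eta_lQ}+\eta_l^2Q^2L_F^2G^2+\frac{6\bar\Gamma^2}{(\eta_lQ)^2}\\
&+12L_F\eta_g\eta_lQ\,\mathcal V_K+\frac{3L_F\eta_g}{\eta_lQ}\Big(\bar\Phi^2+\overline{k\nu^2}\Big).
\end{aligned}\tag{9}
$$

Indeed, these step sizes satisfy the condition of Theorem 5.1, and each term of Eq. (7) is at most the corresponding term of Eq. (9). The upper bound on $\eta_l$ is not needed. The original proof states it but does not rely on it either.

### 5.2 Comparison with Earlier Arguments

**The original proof.** Appendix C.6.3 of Anonymous (2027) reaches Eq. (9) through 25 annotated relations. Table 1 shows which parts disappear. The remaining tools are all used in the original proof as well, so the saving does not come from heavier machinery.

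Table 1: Estimates in the two proofs. The middle column uses the equation numbers of Anonymous (2027).

| Task | Original proof | This proof |
|---|---|---|
| Alignment with the gradient | Lower bounds for the displacement and the release, Eqs. (51) and (54) | The identity $\mathbb E_t m=g$ |
| Second moment | Nested four-term and three-term inequalities, Eqs. (52) and (55) | One Pythagorean identity |
| Drift and clipping | Each carried through an alignment bound and a moment bound | One remainder, substituted once |
| Descent | Four bounds inserted into Eq. (56), then three absorption estimates | Two-line pathwise inequality, then expectation |

**Reduction to biased SGD.** One could instead try the descent lemma of Ajalloeian & Stich (2020). The bias would be $\mathbb E_t r$, and the noise would be $m-g+r-\mathbb E_t r$. This route still needs estimates for $m$ and $r$, and it charges $r$ to both bias and noise. It must also express the variance relative to $\|g+\mathbb E_t r\|^2$ and allow history-dependent constants. Leaving $r$ uncentered avoids these extra steps.

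## 6 Conclusion

The convergence theorem for FedEASE does not require an analysis of the mean client displacement. Freezing the exact gradients turns client sampling, gradient noise, sparsification, and privacy noise into one orthogonal sum. Drift and clipping then fit into one remainder. This proves the original bound in full and sharpens its constants.

## AI use statement

An AI model derived the proof and wrote this paper.

## A Theoretical Proofs

### A.1 Assumptions and Proof Notation

The following are Assumptions C.1–C.4 of Anonymous (2027). Write $\mathcal F^{t,q}$ for the information consisting of $\mathcal H_t$, $\mathcal S_t$, $\mathcal B_t$, and all local training before step $q$ of round $t$.

**Assumption A.1 (Smoothness).** Every $\nabla F_i$ is $L_F$-Lipschitz, with $L_F>0$, and $F_*=\inf F>-\infty$.

**Assumption A.2 (Gradient Noise).** Conditional on $\mathcal F^{t,q}$, the vectors $g_i^{t,q}$, $i\in\mathcal S_t$, are independent. Each has mean $\nabla F_i(w_i^{t,q})$ and mean squared distance at most $V_g$ from that mean.

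**Assumption A.3 (Second Moment).** For $i\in\mathcal S_t$, we have $\mathbb E[\|g_i^{t,q}\|^2\mid\mathcal F^{t,q}]\le G^2$.

**Assumption A.4 (Heterogeneity).** For constants $\beta_h^2\ge1$ and $\kappa_h^2\ge0$ and all $w$,

$$
\frac1N\sum_{i=1}^N\|\nabla F_i(w)\|^2\le\beta_h^2\|\nabla F(w)\|^2+\kappa_h^2.
$$

We may assume that the right side of Eq. (7) is finite. Each server increment is a bounded vector plus Gaussian noise, so $w^t$ has a finite second moment. By smoothness, $F(w^t)$ is integrable.

### A.2 Proof of Theorem 5.1

*Proof.* Fix a round and use the notation of Section 4.

**Reference Direction.** Let $P=N^{-1}\sum_{i=1}^N\|\nabla F_i(w)\|^2$. The inner products $\langle\nabla F_i(w),\nabla F_j(w)\rangle$ over all ordered pairs of distinct clients sum to $N^2\|g\|^2-NP$. A given client is sampled with probability $K/N$, and a given pair with probability $K(K-1)/(N(N-1))$. Thus $\mathbb E_ta=g$ and

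$$
\mathbb E_t\|a\|^2
\overset{(1)}{=}\frac PK+\frac{K-1}{K(N-1)}\big(N\|g\|^2-P\big)
=\chi_KP+(1-\chi_K)\|g\|^2
\overset{(2)}{\le}H_K\|g\|^2+\chi_K\kappa_h^2, \tag{10}
$$

where (1) expands the square and (2) is Assumption A.4.

Under $\mathbb E_t$, every other summand of $m$ is centered and orthogonal to those before it:

- The noise $e_i^q$ has mean zero given $\mathcal F^{t,q}$, which determines $a$ and the noise of earlier steps. Different clients' noises at the same step are conditionally independent.
- The error $s$ has mean zero given the history, clients, and local training. These determine $c$, $a$, and every $e_i^q$, while each multiplier $\mathbf 1\{b\in\mathcal B_t\}/\pi_b^t$ still has mean one by independence of the support.
- The noise $z$ has mean zero given all the preceding variables.

Each item uses the tower property with its own conditioning, so no common filtration is required. It follows that $\mathbb E_tm=g$ and

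$$
\mathbb E_t\|m\|^2
\overset{(3)}{=}\mathbb E_t\|a\|^2+\frac{\mathbb E_t\sum_{i,q}\|e_i^q\|^2}{(KQ)^2}+\frac{\mathbb E_t\|s\|^2+\mathbb E_t\|z\|^2}{\tau^2}
\overset{(4)}{\le}H_K\|g\|^2+\Sigma_t, \tag{11}
$$

where (3) is the Pythagorean identity, and (4) uses Eq. (10) and Assumption A.2, with

$$
\Sigma_t=\chi_K\kappa_h^2+\frac{V_g}{KQ}+\frac{\Phi_t^2+\mathbb E_t[k_t\nu_t^2]}{\tau^2}.
$$

**Remainder.** We have $w_i^q-w=-\eta_l\sum_{p<q}g_i^p$ and $\|x_i-u_i\|=(\|u_i\|-C_t)_+$. Smoothness and the triangle inequality therefore give

$$
\|r\|\le\frac{L_F\eta_l}{KQ}\sum_i\sum_{0\le p<q<Q}\|g_i^p\|+\frac{\Gamma_t}{\tau}.
$$

The sum has $n=KQ(Q-1)/2$ terms. By Cauchy–Schwarz and Assumption A.3, its second moment under $\mathbb E_t$ is at most $n^2G^2$. Applying $(x+y)^2\le2x^2+2y^2$ yields

$$
\mathbb E_t\|r\|^2\le\frac12\eta_l^2(Q-1)^2L_F^2G^2+\frac{2\,\mathbb E_t[\Gamma_t^2]}{\tau^2}. \tag{12}
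$$

**Descent.** The step size condition gives $L_F\gamma\le L_F\gamma H_K\le1/6$. For every outcome of the round,

$$
\begin{aligned}
\frac{F(w^{t+1})-F(w)}{\gamma}
&\overset{(5)}{\le}-\langle g,m+r\rangle+\frac{L_F\gamma}{2}\|m+r\|^2\\
&\overset{(6)}{\le}-\langle g,m\rangle+\frac13\|g\|^2+L_F\gamma\|m\|^2+\|r\|^2,
\end{aligned}\tag{13}
$$

where (5) applies smoothness to Eq. (6), and (6) uses $-\langle g,r\rangle\le\frac13\|g\|^2+\frac34\|r\|^2$, $\|m+r\|^2\le2\|m\|^2+2\|r\|^2$, and $\frac34+\frac16\le1$.

Take $\mathbb E_t$ and use $\mathbb E_tm=g$ with Eq. (11). The coefficient of $\|g\|^2$ is at most $-1+\frac13+\frac16=-\frac12$, so

$$
\|\nabla F(w^t)\|^2\le\frac{2\big(F(w^t)-\mathbb E_tF(w^{t+1})\big)}{\gamma}+2L_F\gamma\,\Sigma_t+2\,\mathbb E_t\|r\|^2. \tag{14}
$$

Insert Eq. (12), take expectations, and average over $t$. The first term telescopes to at most $2(F(w^0)-F_*)/(T\gamma)$. With $\tau=\eta_lQ$ and $\gamma=\eta_g\eta_lQ$, the result is Eq. (7). □
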